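# WHEN DO NEARLY INDEPENDENT OUTPUTS EXTRACT THE SOURCES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With fewer outputs than sources, independent outputs can still be mixtures. This paper asks whether *typical nearly independent* outputs are mixtures. We draw a semi-orthogonal system with $p\ge2$ outputs and $n>p$ sources uniformly among those with output mutual information at most $\varepsilon$. The sources are bounded signals of equal power plus Gaussian noise of a common variance. We prove that, as $\varepsilon\to0$, the system extracts $p$ individual sources with probability tending to one whenever $n\ge\max(2p-1,4)$. For smaller $n$ this holds if and only if no two sources have cumulant sequences related by a certain rescaling. We then let $n$ grow, for sources of equal nonzero kurtosis, and penalize the covariance of the output energies. With five or more outputs there is a sharp transition, only a constant factor below the covariance of a random system, beyond which one source carries an explicit fraction of each output. With two outputs, no polynomially growing penalty has this effect.

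## 1. INTRODUCTION

Blind Source Separation (BSS) recovers $n$ independent signals from their linear mixtures. When $n$ is large, one often wants only $p<n$ of them. This is the problem of simultaneous Blind Source Extraction (BSE).

Cruces, Cichocki and Amari [1] start from the mutual information of the outputs as the natural criterion for BSE. They set it aside because the joint entropy is not constant when $p<n$, and maximize a sum of non-Gaussianity indices instead. There is also a more basic obstacle. For $p=n$, independence implies separation [2]. For $p<n$, it implies only that the outputs use disjoint groups of sources [3]. The extracting solutions are then finitely many points in an $(n-p)$-dimensional set of global minima. The guarantees that we know for $p<n$ therefore use more than independence, for example the indices of [1] or the entropy contrast of [4].

In this paper we show that independence alone can select these points, provided that it is imposed approximately. A source that no output uses may leak into any output, and this makes the set of nearly independent solutions much thicker there. Theorem 1 determines exactly when the effect yields extraction, for bounded signals in Gaussian noise of a common level. Theorem 2 locates its onset for many sources of equal kurtosis and a fourth-order criterion. We have not found either question in the literature.

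Several ideas are borrowed. Concentration near the most singular minima is the principle of singular learning theory [5]. The second-order volumes in Lemma 5 are of the kind computed for factor analysis in [6]. The moment bound in Lemma 2 follows [7]. The mechanism of Theorem 2 is the single large term in a conditioned heavy-tailed sum, known for scalar sums [8] and for the intersection of a simplex and a sphere [9].

Section 2 gives the model. Section 3 states the result on mutual information and describes the criterion near its minima. Section 4 completes the proof. Section 5 treats many sources, Section 6 gives examples, and Section 7 concludes.

## 2. SIGNAL MODEL AND NOTATION

The sources $S_1,\dots,S_n$ are independent, with zero mean and unit variance. After prewhitening, a semi-orthogonal extracting system produces the outputs

$$Y=GS,\qquad GG^T=I_p,\qquad 2\le p<n. \tag{1}$$

The global matrix $G$ has entries $g_{ij}$ and columns $g_j$. It lies in the Stiefel manifold $\mathcal V$, which carries the uniform probability $\Pr$. Since the mixing matrix is orthogonal, a uniform extracting system gives a uniform $G$. We call $G$ an *extraction matrix* if each row has exactly one nonzero entry. The mutual information of the outputs is $I(G)$.

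Let $\kappa_{r,j}$ be the $r$-th cumulant of $S_j$. A multi-index $\alpha\in\mathbb N^p$ is *mixed* if it has at least two nonzero entries. The cross-cumulants of the outputs are

$$c_\alpha(G)=\sum_j\kappa_{|\alpha|,j}\,g_j^\alpha,\qquad \alpha\text{ mixed}. \tag{2}$$

We regard them as polynomials on $\mathbb R^{p\times n}$, and denote by $J$ the ideal that they generate.

Two sources $j\ne l$ are *twins* if, for some real $a\neq0$,

$$\kappa_{r,l}=a^{r-2}\kappa_{r,j}\quad\text{for all } r\ge2. \tag{3}$$

Identically distributed sources are twins.

We write $\nu=p(p-1)/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $c,C$ may change from line to line. Constants may depend on $n$ in Sections 3 and 4, but not in Section 5.

## 3. MUTUAL INFORMATION AS AN EXTRACTION CRITERION

In this section and the next we assume that

$$S_j=B_j+\sigma N_j,\qquad 0<\sigma<1, \tag{4}$$

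where the $B_j$ are bounded, the $N_j$ are standard Gaussian, and all are independent.

**Theorem 1** *Assume (4), and draw $G$ uniformly from $\{G\in\mathcal V: I(G)\le\varepsilon\}$. As $\varepsilon\to0$, the distance from $G$ to the set of extraction matrices tends to zero in probability if and only if*

$$n\ge\max(2p-1,4)\quad\text{or no two sources are twins.} \tag{5}$$

The same holds for the law with density proportional to $e^{-I/\varepsilon}$, as the proof will show. This is the equilibrium law of natural gradient descent of $I$ on $\mathcal V$ with a small Brownian perturbation.

We first show that the high-order cumulants control the low-order ones.

**Lemma 1** *Let $x_j\ne0$ be real and let $\pi_j$ be polynomials. If $\sum_j\pi_j(r)\kappa_{r,j}x_j^r=0$ for all large $r$, then this holds for all $r\ge2$.*

**Proof:** The moment generating function of $B_j$ is entire and of exponential type. By Hadamard's factorization, the $r$-th cumulant of $B_j$, for $r\ge2$, is $-(r-1)!\sum_z z^{-r}$. Here $z$ runs over the zeros of that function, with multiplicity.

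With these cumulants in place of $\kappa_{r,j}$, the sum in the statement becomes $-(r-1)!\sum_w\Pi_w(r)w^r$. The $\Pi_w$ are polynomials, and the distinct numbers $w=x_j/z$ accumulate only at $0$.

Suppose that some $\Pi_w$ is nonzero. The nonzero terms of largest $|w|$ form an exponential polynomial, which the exponentially smaller remainder cannot cancel for all large $r$. Hence every $\Pi_w$ vanishes.

Finally, $B_j$ and $S_j$ have the same cumulants for $r\geq3$. For $r=2$ their cumulants differ by the common factor $1-\sigma^2$. ∎

In particular, each source has infinitely many nonzero cumulants. We can therefore fix an order $d\geq3$ with three properties:

1. The $c_\alpha$ with $|\alpha|\le d$ generate $J$. This uses Hilbert's basis theorem.
2. Each source has more than $n$ nonzero cumulants of orders $2,\dots,d$.
3. If (3) holds for $r\le d$, then the two sources are twins. This is possible because one nonzero cumulant of order at least three leaves at most two candidates for $a$.

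Put $Q=\max_{|\alpha|\le d}|c_\alpha|$. For a set $A$ of columns, define $c_\alpha^A$ and $Q_A$ by restricting the sum (2) to $j\in A$.

**Lemma 2** *On $\mathcal V$ we have $I\asymp Q^2$.*

**Proof:** Let $f$ be the density of $Y$ and $f^*$ the product of its marginals. By Cauchy–Schwarz,

$$\Big|\int y^\alpha(f-f^*)\Big|\le C_\alpha\|\sqrt f-\sqrt{f^*}\|_2\le C_\alpha\sqrt I .$$

Cumulants are polynomials in the moments, and the cross-cumulants of $f^*$ vanish. Hence $Q\lesssim\sqrt I$.

For the converse, put $W=GB$ and $\Delta_\alpha=EW^\alpha-\prod_iEW_i^{\alpha_i}$. Let $\phi$ be the $N(0,\sigma^2I_p)$ density. Jensen's inequality gives $f^*\ge c\phi$. Expanding $(f-f^*)/\phi$ in Hermite polynomials yields

$$I\le\int\frac{(f-f^*)^2}{f^*}\lesssim\sum_\alpha\frac{\Delta_\alpha^2}{\alpha!\,\sigma^{2|\alpha|}} .$$

It remains to show that $|\Delta_\alpha|\le C^{|\alpha|}Q$.

By the moment–cumulant formula, $\Delta_\alpha\in J$. It is a polynomial in $G$ of degree $|\alpha|$, whose coefficients have $\ell^1$ norm at most $C^{|\alpha|}$.

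Fix a Gröbner basis of $J$. Give the variables weights larger than one such that, in the weighted $\ell^1$ norm, the leading term of each basis element is at least twice as large as the rest of that element. A division step that cancels a term of norm $s$ then lowers the norm of the remainder by at least $s/2$. The quotients of $\Delta_\alpha$ therefore have total norm at most $C^{|\alpha|}$. Each basis element is $O(Q)$ on $\mathcal V$, which proves the bound. ∎

Suppose that $Q(G^0)=0$, and let $A_i$ be the support of row $i$ of $G^0$. For $l\ne i$ and $r\ge3$ we have

$$\sum_{j\in A_i}\kappa_{r,j}(g^0_{ij})^{r-2}(g^0_{lj})^2=0 .$$

Lemma 1 extends this to $r=2$, so the sets $A_i$ are disjoint. We call them the *groups* of $G^0$. The set of zero, or *unused*, columns is denoted by $M$.

The next lemma shows that the groups and the unused columns cannot compensate one another. Define the curves $\Gamma_j(x)=(\kappa_{r,j}x^{r-1})_{2\le r\le d}$.

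**Lemma 3** *In a neighbourhood of $G^0$ in $\mathbb R^{p\times n}$, the inequality $Q\le\delta$ implies $Q_M\le C\delta$ and, for all $l\neq i$,*

$$\sum_{j\in A_i}g_{lj}^2\le C\delta,\qquad\Big|\sum_{j\in A_i}g_{lj}\Gamma_j(g_{ij})\Big|\le C\delta. \tag{6}$$

**Proof:** Let $\mathcal R$ be the local ring of rational functions regular at $G^0$, with maximal ideal $\mathfrak m$. Fix $i$. For $j\in A_i$ write

$$g_{ij}=g^0_{ij}(1+u_j),\qquad w_j=(g_{lj}/g_{ij})_{l\ne i}.$$

For a multi-index $\beta\ne0$ on the other rows, put

$$F_\beta(r)=\sum_{j\in A_i}\kappa_{r,j}(g_{ij}^0)^r(1+u_j)^rw_j^\beta .$$

Fix $N$. For large $r$, the function $F_\beta(r)$ differs from the cross-cumulant $c_{(r-|\beta|,\beta)}$ by an element of $\mathfrak m^N$. This is because $g_{ij}\in\mathfrak m$ for $j\notin A_i$.

Let $\ell$ be a linear functional that vanishes on $J\mathcal R+\mathfrak m^N$. Then $\ell(F_\beta(r))$ vanishes for large $r$. It has the form required in Lemma 1, with

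$$\pi_j(r)=\sum_{s<N}\binom rs\ell(u_j^sw_j^\beta).$$

It therefore vanishes for all $r\ge2$. Thus $F_\beta(r)\in J\mathcal R+\mathfrak m^N$ for every $N$, and Krull's intersection theorem gives $F_\beta(r)\in J\mathcal R$. Consequently $|F_\beta(r)|\lesssim Q$ near $G^0$.

The functions $F_\beta(r)$ include $\sum_{j\in A_i}g_{lj}^2$ and every $c^{A_i}_\alpha$. This gives (6). Subtracting the $c_\alpha^{A_i}$ from $c_\alpha$ bounds $Q_M$. ∎

## 4. VOLUME OF THE NEARLY INDEPENDENT SOLUTIONS

We compare the volume that a column contributes inside a group with the volume that it contributes when unused. Throughout, $h=\sqrt\delta$ and $H_k=1+\frac12+\dots+\frac1k$.

**Lemma 4** *Consider a group $A_i$ of $k+1$ columns, with each $g_{ij}$ in a compact interval that excludes $0$. Write the volume of the set of its entries satisfying (6) as $\delta^{p-1}h^{k(p-1)}\omega$. Then:*

*(a) $\omega\lesssim h^k$ if $k\le p-2$; $\ \omega\lesssim h^k\log(1/h)$ if $k=p-1$; and $\omega=o(h^{p-1})$ if $k\ge p$.*

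*(b) If $p=2$, then $\omega\lesssim h^{H_k}\log(1/h)$.*

*(c) If $k\ge1$ and the group contains no twins, then $\omega\lesssim h^{p-1}$.*

**Proof:** Label the columns $0,\dots,k$ and write $x_j=g_{ij}$. Uniformly over subspaces $W$ of dimension $1\le s\le n$,

$$\operatorname{length}\{x_j:\operatorname{dist}(\Gamma_j(x_j),W)\le\eta\}\lesssim\eta^{1/s}. \tag{7}$$

To see this, choose a unit vector orthogonal to $W$ and supported on $s+1$ orders $r$ with $\kappa_{r,j}\ne0$. Its inner product with $\Gamma_j(x)$ is a nonzero combination of $s+1$ powers of $x$. By the Vandermonde determinant, its derivatives of orders $0,\dots,s$ do not vanish together at any $x\ne0$. By compactness, their maximum is uniformly bounded below. The one-dimensional sublevel estimate for polynomials now gives (7).

Fix $x$ and any ordering of the group. Let $\tau_j$ be the distance of $\Gamma_j(x_j)$ from the span of its predecessors, so that $\tau_0\ge c$. By Gram–Schmidt, (6) confines the entries of any other row to a set of volume $\lesssim\prod_j\min(h,\delta/\tau_j)$. Hence

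$$\omega\lesssim\int\prod_{j=1}^k\min(1,h/\tau_j)^{p-1}\,dx, \tag{8}$$

where the ordering may depend on $x$.

For (b), use a fixed ordering and integrate $x_k,\dots,x_1$ in turn. By (7), the variable $x_j$ contributes $h^{1/j}$ for $j\ge2$, and $h\log(1/h)$ for $j=1$.

For (a) with $k\geq1$, order the columns so that

$$\tau_1=\max_j\operatorname{dist}(\Gamma_j(x_j),\mathbb R\,\Gamma_0(x_0)).$$

By (7), the set $\{\tau_1\le\eta\}$ has measure $\lesssim\eta^k$. Keeping only the first factor of (8) gives the first two bounds.

If $k\ge p$, then $\tau_1^{1-p}$ is integrable. Also $\tau_2>0$ almost everywhere, by (7). Keeping two factors and using dominated convergence gives the third bound.

For (c), observe that $\Gamma_j(x_j)$ and $\Gamma_0(x_0)$ can be parallel only for twins. Hence $\tau_1\ge c$. ∎

We turn to the unused columns. Let $v_A(\delta,t)$ be the volume of the $p\times|A|$ matrices with $Q_A\le\delta$ whose rows have norm at most $t$. Put $v_A(\delta)=v_A(\delta,1)$ and $v_\emptyset=1$.

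Shrinking a matrix does not increase $Q_A$. A change of the fixed radius $t$ thus changes $v_A$ by at most a constant factor. For disjoint sets $M$ and $K$ it follows that

$$v_{M\cup K}(2\delta)\gtrsim v_M(\delta)\,v_K(\delta). \tag{9}$$

**Lemma 5** *Let $|K|=k$.*

*(a) Always $v_K\gtrsim h^{pk}$. If $k=p-1$, then $v_K\gtrsim h^{pk}\log^{p-1}(1/h)$. If $k\ge p$, then $v_K\gtrsim h^{pk-p(k-p+1)/3}$.*

*(b) If $p=2$ and $k\ge4$, then $v_K\gtrsim h^{k+2}$.*

*(c) If $k\le p-2$, then $v_K\lesssim h^{pk}$. If $(p,k)=(2,1)$, then $v_K\lesssim h^2\log(1/h)$.*

**Proof:** (a) Entries of size $h$ give the first bound. For $k\ge p-1$, write the matrix as $hX$ and choose the rows of $X$ successively as follows.

- The component of row $i$ along the $l$-th Gram–Schmidt direction, $l<i$, has modulus at most $1/\rho_l$.
- If $i\le k$, its remaining component has norm $\rho_i\in[1,h^{-1/3}]$.

Distinct rows of $X$ then have bounded inner products, and the entries of $hX$ are $O(\delta^{1/3})$. So $Q_K\lesssim\delta$. The volume of these matrices $X$ is of order

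$$\prod_{i\le\min(p,k)}\int_1^{h^{-1/3}}\rho^{k-i}\rho^{-(p-i)}\,d\rho,$$

which gives both bounds.

(b) Write the two rows as $\eta x$ and $\eta y$, with $\eta=\delta^{1/4}$. Cross-cumulants of order at least four are then $O(\delta)$. It suffices to find a bounded set of $(x,y)$, of volume $\gtrsim\eta^4$, on which

$$\textstyle|\sum x_jy_j|\le\eta^2,\qquad|\sum\kappa_{3,j}x_j^2y_j|\lesssim\eta,\qquad|\sum\kappa_{3,j}x_jy_j^2|\lesssim\eta .$$

Suppose that two sources are skewed, say 1 and 3. Take a generic $x$ supported on $\{1,2\}$ and a generic $y$ supported on $\{3,4\}$. The three forms vanish at this point and have independent gradients there, which gives the required volume.

Otherwise at most one source is skewed, say source 1. Impose $|y_1|\le\eta$, and use $y_2$ to satisfy the first inequality. This gives volume $\gtrsim\eta^3$.

(c) Let $w(p,k)$ be the volume of the $p\times k$ matrices whose distinct rows have inner products of modulus at most one. By scaling, $v_K\le h^{pk}w(p,k)$.

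If one row has norm $\rho\ge1$, the others have components at most $1/\rho$ along it. Their projections orthogonal to it have inner products of modulus at most $2$. Therefore

$$w(p,k)\le C+C\,w(p-1,k-1)\int_1^\infty\rho^{k-p}d\rho .$$

By induction this is finite for $k\le p-2$. The last case is the area of $\{|xy|\le\delta\}$ in a square. ∎

Put $\lambda=h^p$ if $p\ge3$, and $\lambda=h^2\log(1/h)$ if $p=2$. The next lemma shows that unused columns make room for one another.

**Lemma 6** *Let $M\ne\emptyset$, $j\notin M$ and $0<t<1$. For all sufficiently small $\delta$, with $C$ independent of $t$,*

$$\lambda\,v_M(\delta,t)\le Ct\,v_{M\cup\{j\}}(C\delta)+C\lambda\,(h/t)^{p|M|}. \tag{10}$$

**Proof:** Matrices whose rows all have norm at most $h/t$ give the last term. For the others we may assume, losing a factor $p$, that the first row $X_1$ has the largest norm $\rho\in[h/t,t]$.

Append a column $(x,y_2,\dots,y_p)$ of norm at most $\delta^{1/3}$, with

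$$|xy_l|\le\delta/t,\qquad |y_ly_{l'}|\le\delta\quad(l\ne l').$$

Such columns have volume $\gtrsim\lambda/t$. For $p\ge3$ this follows by taking $|x|\le h/t$ and $|y_l|\le h$. For $p=2$ it is the area under a hyperbola.

In the old columns, replace each row $X_l$, $l\ge2$, by $X_l-\theta_lX_1$, where $\theta_l=xy_l/\rho^2$. This map is injective and preserves volume, and $|\theta_l|\le1$.

By multilinearity, each transformed cross-cumulant is $O(\delta)$ plus one term that involves $X_1$ alone. There are three cases.

- For order two and rows $1,l$, this term is $-\theta_l\rho^2$. It cancels the contribution $xy_l$ of the new column.
- For order two and rows $l,l'\geq2$, it is $\theta_l\theta_{l'}\rho^2$, of modulus at most $\delta$.
- For order at least three, it is $O(\max_l|\theta_l|\rho^3)=O(\delta)$.

All other contributions of the new column are $O(\delta)$. The new matrices thus satisfy $Q_{M\cup\{j\}}\lesssim\delta$, which proves (10). ∎

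**Proof of Theorem 1:**

*Reduction to Euclidean volumes.* We use a standard consequence of resolution of singularities [5, Ch. 7]. If a nonnegative real-analytic function on a compact connected analytic manifold has zeros but is not identically zero, its $s$-sublevel set has volume $\asymp s^a\log^b(1/s)$ as $s\to0$, for some $a>0$ and $b\geq0$.

Applied to $\sum_{|\alpha|\le d}c_\alpha^2$, this gives

$$\Pr(Q\le C\delta)\lesssim\Pr(Q\le\delta)$$

for each fixed $C$. By Lemma 2, we may therefore condition on $Q\le\delta$ instead of $I\le\varepsilon$.

Write a matrix near $\mathcal V$ as $X=LG$, with $L$ lower triangular and close to $I_p$. Lebesgue measure is the product of the uniform law of $G$ and a smooth positive density in $L$.

Let $L_{\rm off}$ be the off-diagonal part of $L$. The second-order cross-cumulants of $X$ are the off-diagonal entries of $LL^T$. It follows that $Q(X)\asymp|L_{\rm off}|+Q(G)$.

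Thus, up to constant factors in $\delta$ and in the volume, $\delta^\nu\Pr(G\in U,\,Q\le\delta)$ is the volume of $\{LG:G\in U,\ Q(LG)\le\delta\}$. Here $L$ ranges over any fixed small neighbourhood of $I_p$.

Put $m=n-p$ and let $R$ be any set of $m$ columns. Let the other columns form a matrix near $I_p$ whose off-diagonal entries are $O(\delta)$. This gives, for each fixed $C$,

$$\Pr(Q\le\delta)\gtrsim\delta^{\nu}v_R(C\delta). \tag{11}$$

Now fix a zero $G^0$ whose groups have sizes $k_i+1$. Remove one column from each group, and call $K$ the set of the remaining $k=\sum k_i$ grouped columns. By Lemmas 3 and 4, $G^0$ has an open neighbourhood $U$ such that

$$\Pr(G\in U,\ |G_M|<t/2,\ Q\le\delta)\lesssim\delta^\nu\Lambda\,v_M(C\delta,t),\qquad\Lambda=h^{k(p-1)}\prod_i\omega_i . \tag{12}$$

Here $G_M$ is the submatrix of columns in $M$, and the constants do not depend on $t$.

*Sufficiency.* Assume (5) and $k\ge1$. We claim that, for a suitable $C$,

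$$\lim_{t\to0}\ \limsup_{\delta\to0}\ \frac{\Lambda\,v_M(\delta,t)}{v_{M\cup K}(C\delta)}=0. \tag{13}$$

By (9), this holds whenever $\Lambda=o(v_K)$. We distinguish four cases.

1. **$k\ge p\ge3$.** Lemma 4(a) gives $\prod\omega_i=o(h^{p-1})$, whether or not some $k_i\ge p$. Hence $\Lambda=o(h^{(k+1)(p-1)})$. Since $p/3\ge1$, Lemma 5(a) gives $v_K\gtrsim h^{(k+1)(p-1)}$.

2. **$k\ge p=2$.** Since $H_{k_1}+H_{k_2}\ge H_k$, Lemma 4(b) gives $\Lambda\lesssim h^{k+H_k}\log^2(1/h)$. Lemma 5 gives $v_K\gtrsim h^{k+e_k}$, with $e_2=4/3$, $e_3=5/3$ and $e_k=2$ for $k\ge4$. In each case $H_k>e_k$.

3. **$k=p-1\ge2$.** Here $\Lambda\lesssim h^{pk}\log(1/h)$, while $v_K\gtrsim h^{pk}\log^{p-1}(1/h)$.

4. **$k\le p-2$, or $(p,k)=(2,1)$.** Here $\Lambda\lesssim\lambda h^{p(k-1)}\lesssim v_K$. If there are no twins, Lemma 4(c) improves this to $\Lambda=o(v_K)$.

   Otherwise (5) says that $m\ge\max(p-1,2)$, so $M\ne\emptyset$. Apply (10) with some $j\in K$, and then (9) with $K\setminus\{j\}$. This gives
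   $$\Lambda\,v_M(\delta,t)\lesssim t\,v_{M\cup K}(C\delta)+t^{-p|M|}\lambda h^{p(m-1)}.$$
   By Lemma 5(a), the last term is $o(v_{M\cup K})$ for fixed $t$.

This proves (13).

Every weak limit point of the conditional laws is carried by $\{Q=0\}$. By (11)–(13), it gives zero mass to $U\cap\{G_M=0\}$. Countably many such sets cover the zeros with $k\ge1$. The remaining zeros are the extraction matrices.

*Necessity.* Suppose that $m\le p-2$ or $(p,m)=(2,1)$. By Lemmas 4(a) and 5(c), $\Lambda v_M\lesssim\lambda h^{p(m-1)}$ at every zero. Then (12) and compactness give

$$\Pr(Q\le\delta)\lesssim\delta^\nu\lambda h^{p(m-1)}. \tag{14}$$

Let sources 1 and 2 be twins, with $\kappa_{r,2}=a^{r-2}\kappa_{r,1}$. Let $G^0$ have first row proportional to $(a,1,0,\dots,0)$, and let each other row extract a further source.

Write the first two columns as $(x_1,y_1)$ and $(x_2,y_2)$, with $y_j\in\mathbb R^{p-1}$. Near $G^0$, they contribute $O(\delta)$ to every $c_\alpha$ whenever

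$$|y_2|\le h,\qquad|x_1y_1+x_2y_2|\le\delta,\qquad|x_1-ax_2|\,|y_2|\le\delta .$$

Indeed, the terms linear in $y$ are $\kappa_{r,1}[x_1^{r-2}x_1y_1+(ax_2)^{r-2}x_2y_2]$, and all other terms are $O(h^2)$. This set has volume $\gtrsim\delta^{p-1}\lambda$.

The other $p-1$ used columns contribute $\delta^{(p-1)^2}$. The $m-1$ unused columns contribute $h^{p(m-1)}$. Hence every fixed neighbourhood of $G^0$ attains the order of (14), and its conditional probability stays bounded below. Since $G^0$ is not an extraction matrix, the conclusion fails. ∎

The law proportional to $e^{-I/\varepsilon}$ is a mixture of the uniform laws on the sets $\{I\le s\}$, with weights that concentrate near $s=0$. Both directions therefore carry over to it.

Apart from Lemma 2, the proof uses (4) only through Lemma 1. With $Q$ in place of $I$, the theorem thus holds for all sources with finite moments that satisfy that lemma. These include bounded sources without noise.

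## 5. ASYMPTOTICS FOR MANY SOURCES

Theorem 1 does not say how small the dependence must be when $n$ is large. We answer this for a fourth-order criterion. We drop (4), and assume instead that all sources have the same kurtosis $\kappa\ne0$. Then

$$D(G)=\frac1\kappa\sum_{i<l}\operatorname{Cov}(Y_i^2,Y_l^2)=\sum_jq(g_j),\qquad q(\xi)=\sum_{i<l}\xi_i^2\xi_l^2. \tag{15}$$

Like $I$, this criterion vanishes exactly when the outputs use disjoint groups of sources. Let $\mu_T$ be the law on $\mathcal V$ with density proportional to $\exp(-T^2D)$. Define

$$b_4=\frac{\pi^{3/2}}{\int_{\mathbb R^4}e^{-q}},\qquad b_p=\frac{\int_{\mathbb R^p}\xi_1^2e^{-q}}{\int_{\mathbb R^p}e^{-q}}\quad(p\ge5).$$

The *share* of source $j$ in output $i$ is $g_{ij}^2$.

**Theorem 2** *Fix $p$, let $n\to\infty$, and draw $G$ from $\mu_T$ with $T=T_n$. The following limits hold in probability, for every output.*

*(a) Let $p\ge4$. Put $t_n=b_4\,n\log n$ if $p=4$, and $t_n=b_p\,n$ if $p\ge5$. If $T/t_n\to\theta\in(0,\infty]$, the largest share tends to $\max(0,1-1/\theta)$ and the second largest tends to $0$. If $1<\theta<\infty$, then also $T^2D/n\to p/4$.*

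*(b) Let $p=3$. The largest share tends to $0$ if $n\le T=o(n^2/\log^2n)$, and to $1$ if $T/n^2\to\infty$.*

*(c) Let $p=2$. The largest share tends to $0$ if $n\le T$ and $\log T=o(n^{1/3})$.*

**Proof:** In all cases $n\lesssim T$.

*Step 1: conditioned independent columns.* Let $\pi_a$ be the law on $\mathbb R^p$ with density $Z_a^{-1}e^{-q(\xi)-a|\xi|^2}$. Under $\pi_a$, the variable $\xi_1^2$ has density

$$Z_a^{-1}s^{-1/2}e^{-as}\int e^{-(s+a)|y|^2-q(y)}dy\ \sim\ Z_a^{-1}\pi^{(p-1)/2}s^{-p/2}e^{-as}\qquad(s\to\infty), \tag{16}$$

uniformly for $a\le1$. The case $a=0$ is allowed for $p\ge3$, since then $Z_0<\infty$. For $p=2$ we have $Z_a\asymp\log(1/a)$ as $a\to0$.

For $r\geq p$, Lebesgue measure on $p\times r$ matrices factors into the uniform Stiefel measure and $c\det(\Sigma)^{(r-p-1)/2}d\Sigma$, where $\Sigma$ is the Gram matrix. Therefore the columns $\xi_j$ of $\sqrt T\,G$ are independent $\pi_a$ vectors conditioned on $\sum\xi_j\xi_j^T=TI_p$.

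Let $\mathcal Z(\mathcal B)$ be the density of the Gram matrix at $TI_p$, restricted to an event $\mathcal B$. Let $\mathcal Z$ be the unrestricted density. Then $\mu_T(\mathcal B)=\mathcal Z(\mathcal B)/\mathcal Z$.

For bounded $a$, the case $r=p+1$ shows that the Gram matrix of $p+1$ columns has a bounded density. Suppose that $\mathcal B$ and the constraint imply an event $\mathcal B'$ concerning only $n-p-1$ columns. Then

$$\mathcal Z(\mathcal B)\lesssim\pi_a^{\otimes(n-p-1)}(\mathcal B'). \tag{17}$$

*Step 2: the weight of $p$ large columns.* Parametrize a $p\times p$ block $\Xi$ by $s_i=\Xi_{ii}^2$, the signs of the $\Xi_{ii}$, and $z_{li}=\Xi_{li}\Xi_{ii}$ for $l\ne i$. Restrict it to

$$s_i\ge T/\log^2T,\qquad|z_{li}|\le\log T. \tag{18}$$

In these coordinates $d\Xi=c\prod s_i^{-p/2}\,ds\,dz$, and the sum of $q$ over the columns is $|z|^2+o(1)$.

Fix the differences $z_{il}-z_{li}$. The map from $(s_i,\ z_{il}+z_{li})$ to $\Sigma=\Xi\Xi^T$ is then $o(1)$-close to the identity in $C^1$, on a convex set.

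Let $w(\Sigma)$ be the density of $\Sigma$ under $e^{-\sum q}d\Xi$, restricted to (18). Let $\Sigma_{\rm off}\in\mathbb R^\nu$ collect the entries above the diagonal. Integrating over the differences gives

$$w(\Sigma)\lesssim\prod_i\Sigma_{ii}^{-p/2}\;e^{-|\Sigma_{\rm off}|^2/2}. \tag{19}$$

The reverse inequality also holds when $|\Sigma_{\rm off}|\le1$ and all $\Sigma_{ii}\ge2T/\log^2T$.

Below, $\Sigma'$ denotes the Gram matrix of the other $n-p$ columns.

*Step 3: below the threshold.* We treat the cases in which the largest share is claimed to tend to $0$. Fix $0<\eta<1$ and put $\epsilon=\eta/(4p)$.

The function $\chi(a)=E_{\pi_a}\xi_1^2$ is continuous and decreasing. By (16), as $a\to0$:

- $\chi(a)\to b_p$ for $p\ge5$;
- $\chi(a)\sim b_4\log(1/a)$ for $p=4$;
- $\chi(a)\asymp a^{-1/2}$ for $p=3$;
- $\chi(a)\asymp 1/(a\log(1/a))$ for $p=2$.

The density of $\xi_1$ is $e^{-ax^2}$ times a nonincreasing function of $|x|$. Hence

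$$\chi(a)\le\frac1{2a},\qquad\pi_a(\xi_1^2>u)\le e^{-au},\qquad 2a\,E\xi_1^4\le3\chi(a).$$

Under the hypotheses, we can therefore solve $n\chi(a)=(1-\epsilon)T$ with $\log^2T/T\le a\le C$. The diagonal entries of $\Sigma'$ then have variance $O(T/a)=o(T^2)$.

We claim that, with probability at least $T^{-C}$,

$$|\Sigma'_{\rm off}|\le1,\qquad (1-2\epsilon)T\le\Sigma'_{ii}\le(1-\epsilon/2)T\quad\text{for all }i. \tag{20}$$

Split the $n-p$ columns into $2^p$ equal batches. Require the boundedly many leftover columns to be smaller than a small constant, which has probability at least $T^{-C}$.

By Chebyshev's inequality, the diagonal Gram entries of a batch are within $2^{-p-2}\epsilon T$ of their means with probability at least $1/2$. On this event its off-diagonal entries are bounded by $T$. So there is a small cube of fixed size that contains them, jointly with this event, with probability at least $T^{-C}$.

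Index the batches by sign vectors $\varsigma\in\{\pm1\}^p$. Require batch $\varsigma$ to satisfy the same event after its rows are multiplied by $\varsigma$. By symmetry, this has the same probability. Since $\sum_\varsigma \varsigma_i\varsigma_l=0$, the centres of the cubes cancel. This proves the claim.

Step 2 and (20), together with $Z_a\le T^C$, give $\mathcal Z\ge T^{-C}e^{-2p\epsilon aT}$. By (17) and a union bound,

$$\mu_T(\max g_{ij}^2>\eta)\le T^Ce^{-a\eta T+2p\epsilon aT}=T^Ce^{-a\eta T/2}\to0 .$$

*Step 4: above the threshold.* Now take $a=0$. Put $\gamma=1/\theta<1$ in case (a), and $\gamma=0$ in case (b). By (16), for every fixed $\eta>0$,

$$\frac nT E[\xi_1^2;\xi_1^2\le T]\to\gamma,\qquad\frac n{T^2}E[\xi_1^4;\xi_1^2\le T]\to0,\qquad n\,\pi_0(\xi_1^2>\eta T)\to0. \tag{21}$$

For sums over at most $n$ columns and $u\geq1$, Bernstein's inequality then gives

$$\Pr\Big(\sum_j\xi_{ij}^2\ge\tfrac{1+\gamma}2T,\ \max_j\xi_{ij}^2\le T/u\Big)\le e^{-cu}. \tag{22}$$

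Call a configuration *regular* if every column has $q\le\log^2T$ and every row has a squared entry of size at least $T/\log^2T$.

By homogeneity, $q(\xi)$ has the Gamma$(p/4)$ law under $\pi_0$. With (17) and (22), this shows that irregular configurations contribute at most $e^{-c\log^2T}$ to $\mathcal Z$.

In a regular configuration, the row maxima lie in $p$ distinct columns, which satisfy (18). There are $n!/(n-p)!\asymp n^p$ choices for these columns.

Let $m_i$ be the largest squared entry of row $i$ among the other columns. Fix $0<\eta<(1-\gamma)/3$. Let $\mathcal B$ be the event that, for those columns,

- $|\Sigma'_{ii}/T-\gamma|>\eta$ for some $i$, or
- $m_i>\eta T$ for some $i$, or
- $|\frac1n\sum q(\xi_j)-p/4|>\eta$.

For independent columns, $\Pr(\mathcal B)\to0$ by (21) and the law of large numbers.

The row maximum is $s_i=T-\Sigma'_{ii}+o(1)$, and it is at least $m_i$. Put

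$$W=\prod_i\left(\frac T{\max(T-\Sigma'_{ii},\,m_i)}\right)^{p/2}.$$

By (22), $EW^2$ is bounded. By (19), the regular configurations in $\mathcal B$ contribute to $\mathcal Z$ at most

$$Cn^pT^{-p^2/2}\,E\big[W\,1_{\mathcal B}\,e^{-|\Sigma'_{\rm off}|^2/2}\big]. \tag{23}$$

Condition on the moduli of all entries. This fixes $W$ and $\mathcal B$, and leaves independent uniform signs.

Except with probability $e^{-cn}$, at least $cn$ columns have all their moduli in $[1,2]$. For such a column, the vector $(\xi_i\xi_l)_{i<l}$ is centred and bounded, with covariance at least the identity. Its characteristic function therefore has modulus at most $e^{-|\tau|^2/4}$ on a fixed ball $|\tau|\le\tau_0$.

Esseen's inequality [10] bounds the probability of any unit ball by a constant times the integral of the modulus of the characteristic function over $|\tau|\le\tau_0$. Hence the conditional expectation of $e^{-|\Sigma'_{\rm off}|^2/2}$ is $O(n^{-\nu/2})$. By Cauchy–Schwarz, (23) is $o(n^{p-\nu/2}T^{-p^2/2})$.

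For a lower bound we use Stone's local limit theorem [11]. It states that a sum of $n$ centred i.i.d. vectors in $\mathbb R^\nu$, with finite covariance and with characteristic function of modulus less than one away from the origin, lies in the unit ball with probability $\asymp n^{-\nu/2}$.

The theorem applies to $(\xi_i\xi_l)_{i<l}$. Indeed, $Eq<\infty$, and every nonzero linear combination of these products has a continuous law.

By the previous bound, removing $\mathcal B$ changes $\Pr(|\Sigma'_{\rm off}|\le1)$ by only $o(n^{-\nu/2})$. Outside $\mathcal B$, the $p$ chosen columns carry the row maxima, so different choices give disjoint events. The reverse of (19) now gives

$$\mathcal Z\gtrsim n^{p-\nu/2}\,T^{-p^2/2}.$$

This dominates both (23) and the irregular contribution. Thus, with $\mu_T$-probability tending to one, the configuration is regular and $\mathcal B$ fails.

Since $\eta$ is arbitrary, the largest share tends to $1-\gamma$ and the second largest to $0$. Finally, the $p$ large columns add at most $p\log^2T$ to $T^2D$, which is $o(n)$ when $\theta<\infty$. ∎

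## 6. EXAMPLES

**Two outputs and three sources.** Under (4), the minima of $I$ form twelve circles, which cross in pairs at the 24 extraction matrices. Near a crossing, the unused source enters the two outputs with gains $x$ and $y$. The constraint on them is $|xy|\lesssim\sqrt\varepsilon$, and the area of this region has an additional logarithmic factor.

By (11) and (14), $\Pr(I\le\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$. If there are no twins, the crossings take all the mass in the limit. If $S_1$ and $S_2$ have the same law, the output $(S_1+S_2)/\sqrt2$ retains positive probability. With four or more sources this cannot happen, even if all have the same law.

**Three outputs and nine sources.** These are the dimensions of the image experiment in [1]. Condition (5) holds, so Theorem 1 applies to any nine sources of the form (4).

**Five or more outputs and many sources.** For a uniform system, the law of large numbers gives $nD\to p(p-1)/2$. At $T=10\,b_pn$, Theorem 2 gives $nD\to p/(400\,b_p^2)$, which differs only by a factor independent of $n$. Yet one source then supplies 90% of the power of each output.

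## 7. CONCLUSIONS

We have shown that simultaneous extraction can result from independence alone, although almost all exact minimizers of the mutual information are mixtures. For sources of the form (4), typical near-minimizers extract individual sources precisely when (5) holds. For the energy covariance criterion and equal kurtoses, five outputs are the fewest for which single sources emerge at the penalty scale $T\asymp n$.

These results describe typical solutions and equilibrium laws. They do not bound the time that an algorithm needs to reach equilibrium, and they do not say which sources are selected. Theorem 2 concerns the criterion (15), and the corresponding thresholds for the mutual information remain open.
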